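\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\val}{val}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Quorum and Limit Graph Based Criteria\\ for the Solvability of Asymptotic Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when some algorithm achieves asymptotic consensus in two families of time-varying networks.
Agents have identifiers, and their memory and messages are unbounded.
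The guarantees on the network are monotone: they may require links but never forbid them.
In the first family, every communication graph belongs to a given set, and the agents that reach everybody infinitely often form a quorum of a given family.
With bounded delays, asymptotic consensus is solvable if and only if no permitted graph contains three disjoint quorums that each hear only themselves.
In particular, if all that is known is that at least $k$ of the $N$ agents reach everybody infinitely often, then the problem is solvable exactly when $k>N/3$.
In the second family, the only guarantee is an arbitrary monotone property of the graph of links that occur infinitely often.
Solvability is then equivalent to the orientation of all permitted limit graphs together with the acyclicity of an explicit finite graph.
\end{abstract}

\section{Asymptotic consensus beyond the agreement algorithm}\label{sec:intro}

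In the asymptotic consensus problem, each agent of a network receives a real input and produces an infinite sequence of outputs.
All these sequences must tend to one limit, which must lie between the smallest and the largest input.
The standard solution is the \emph{agreement algorithm}, in which every agent repeatedly takes a weighted average of the values it hears.

Charron-Bost~\cite{CB13} proved that this algorithm succeeds, despite bounded delays, under two kinds of conditions.
In the coordinated model, every communication graph is oriented towards some agent.
In the decentralized model, the links that occur infinitely often form a strongly connected graph, and the connected components of every communication graph are strongly connected.
That article ends with a three-agent example from~\cite{BHOT05} in which the algorithm fails, although every agent influences every other one infinitely often.

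Such an example does not tell whether the fault lies with the algorithm or with the network.
We therefore ask which orientation and connectivity guarantees allow \emph{some} algorithm to achieve asymptotic consensus.
The answer is known when the only guarantee is that each communication graph belongs to a given set: all the graphs in the set must be oriented, and then the agreement algorithm is enough~\cite{CBFN15}.

Here we give exact answers for two families of models that also guarantee something about the links that occur infinitely often.
In these models, the agreement algorithm is no longer enough.
The dividing line, roughly, is that a suitable algorithm can withstand arbitrarily long splits of the network into two autonomous groups, and no algorithm can withstand splits into three.

\subsection{Algorithms with time-varying topology and communication delays}\label{sec:model}

The agents are the elements of $[N]=\{1,\dots,N\}$, and time ranges over $\IN$.
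As in~\cite{CB13}, the \emph{communication graph} $G(t)$ has an edge $(i,j)$ when $i$ hears $j$ at time $t$.
All our graphs on $[N]$ have a self-loop at every node.

An \emph{algorithm} gives each agent $i$ an initial state, which depends on $i$ and on its input.
The state of $i$ at time $t+1$ is a function of the states held by the agents $j$ with $(i,j)\in G(t)$ at some times $\tau_{ij}(t)$.
The output $x_i(t)$ is a function of the state of $i$ at time $t$.
States are arbitrary, so agents may use identifiers, count time and remember everything.
An agent is not told who hears it.
A \emph{run} is given by the inputs, the graphs and the times $\tau_{ij}(t)$, for which we consider three assumptions.
\begin{description}
\item[B1:] $0\leq\tau_{ij}(t)\leq t$ and $\tau_{ii}(t)=t$.
\item[B2:] $\tau_{ij}(t)\to\infty$ as $t\to\infty$.
\item[B3:] There is a positive integer $\Delta$ such that $\tau_{ij}(t)\geq t-\Delta+1$ for all $i,j,t$.
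\end{description}
We always assume B1 and B2.
Delays are \emph{bounded} when B3 holds, and the run is \emph{synchronous} when $\Delta=1$.
An algorithm \emph{achieves asymptotic consensus} in a run if all the sequences $x_i(t)$ converge to the same point of the convex hull of the inputs.

A set of agents is \emph{closed} in a graph if no edge leaves it, that is, if its members hear only each other.
A \emph{sink} is a closed strongly connected component.
The \emph{kernel} of a graph is the set of nodes to which every node has a path, and the graph is \emph{oriented} if its kernel is nonempty.
In that case the kernel is the only sink.

The \emph{limit graph} $G^\infty$ of a run consists of the edges that belong to $G(t)$ for infinitely many $t$.
Its kernel is the set of agents that reach everybody, possibly through relays, infinitely often.
A set of graphs is \emph{monotone} if it is nonempty and stable under the addition of edges.

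\subsection{The quorum and limit graph models}\label{sec:results}

Let $\cG$ be a monotone set of graphs.
Let $\cK$ be a nonempty family of nonempty subsets of $[N]$, called \emph{quorums}, such that every superset of a quorum is a quorum.
Quorums need not intersect.
The \emph{quorum model} $(\cG,\cK)$ consists of the runs that satisfy the following conditions.
\begin{description}
\item[Q1:] $G(t)\in\cG$ for every $t\in\IN$.
\item[Q2:] The kernel of $G^\infty$ is a quorum.
\end{description}
The \emph{splitting number} $\nu$ of the model is the largest number of pairwise disjoint quorums that are closed in one and the same graph of $\cG$.

The coordinated model is obtained when $\cG$ is the set of oriented graphs and all nonempty sets are quorums.
Strong connectivity of $G^\infty$, which is condition D1 of~\cite{CB13}, is obtained when $\cG$ contains all graphs and $[N]$ is the only quorum.
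In both cases $\nu=1$.

\begin{theorem}\label{thm:quorum}
Consider a quorum model with splitting number $\nu$.
If $\nu\leq2$, then some algorithm achieves asymptotic consensus in all its runs with bounded delays.
If $\nu\geq3$, then no algorithm achieves asymptotic consensus in all its synchronous runs.
\end{theorem}

The number of sinks of a graph is the largest number of pairwise disjoint nonempty closed sets in it.
The following model therefore has splitting number $\min(r,\lfloor N/k\rfloor)$.

\begin{corollary}\label{cor:threshold}
Let $r,k\in[N]$.
Consider the runs with bounded delays in which every communication graph has at most $r$ sinks and the kernel of $G^\infty$ has at least $k$ elements.
Some algorithm achieves asymptotic consensus in all these runs if and only if $r\leq2$ or $k>N/3$.
\end{corollary}

Thus the coordinated model can be relaxed from one sink to two, provided the limit graph is oriented.
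On the other hand, orientation of the limit graph alone is insufficient for every algorithm as soon as $N\geq3$.

Our second model puts no constraint on individual graphs, but its guarantee need not be a property of the kernel.
Given a monotone set $\cH$ of graphs, the \emph{limit graph model} $\cH$ consists of the runs that satisfy the following condition.
\begin{description}
\item[L:] $G^\infty\in\cH$.
\end{description}
For sets $F_1,\dots,F_n$ of agents, let $\cl{F_1,\dots,F_n}$ be the largest graph in which they are all closed.
In this graph, $i$ hears $j$ if and only if every listed set that contains $i$ also contains $j$.
The \emph{quorums} of $\cH$ are the nonempty sets $K$ such that $\cl K\in\cH$.
By monotonicity, the kernel of any oriented graph in $\cH$ is a quorum.
In this model, a superset of a quorum need not be a quorum.

Let $K,K',L$ be pairwise disjoint quorums.
We say that $K$ can \emph{hand over to $K'$ beside $L$} if there is a set $S$ such that
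\begin{equation}\label{eq:handover}
K\cup K'\subseteq S,\qquad S\cap L=\emptyset,\qquad \cl{K,S}\in\cH .
\end{equation}
Informally, $K'$ can then be forced to adopt the value of $K$ without any involvement of $L$.
The \emph{handover graph} of $\cH$ has the ordered pairs of disjoint quorums as its nodes.
It has the edges $(K,L)\to(K',L)$ and $(L,K)\to(L,K')$ whenever $K$ can hand over to $K'$ beside $L$.

\begin{theorem}\label{thm:limit}
Let $\cH$ be a monotone set of graphs.
If all the graphs in $\cH$ are oriented and the handover graph has no directed cycle, then some algorithm achieves asymptotic consensus in all runs that satisfy L, even with unbounded delays.
Otherwise, no algorithm achieves asymptotic consensus in all synchronous runs that satisfy L.
\end{theorem}

\subsection{Some strengthenings and a comparison}\label{sec:strong}

The algorithm behind Theorem~\ref{thm:quorum} does not depend on $\cG$ or on $\Delta$.
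It also tolerates splits into three groups as long as their duration is bounded, even if the bound is unknown.
\begin{description}
\item[$\Diamond$Q:] There is a positive integer $\Phi$ such that no three pairwise disjoint quorums are all closed in $\Phi$ consecutive communication graphs.
\end{description}

\begin{theorem}\label{thm:diamond}
For every family $\cK$ as in the quorum model, one algorithm achieves asymptotic consensus in all runs with bounded delays that satisfy $\Diamond$Q and Q2.
If $\cK$ has no three pairwise disjoint members, then delays need not be bounded.
\end{theorem}

Neither the dimension of the inputs nor randomization affects our criteria.

\begin{theorem}\label{thm:robust}
The positive parts of Theorems~\ref{thm:quorum}, \ref{thm:limit} and~\ref{thm:diamond} hold for inputs in $\IR^d$, with a limit in their convex hull.
The negative parts of Theorems~\ref{thm:quorum} and~\ref{thm:limit} hold for randomized algorithms, even if the graphs are fixed in advance and only convergence in probability is required.
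\end{theorem}

Finally, we compare asymptotic consensus with its two nearest relatives.
In \emph{stabilizing consensus}, all outputs must eventually be constant and equal to the same input.
In \emph{eventual $\varepsilon$-agreement}, the outputs must stay in the convex hull of the inputs and satisfy $\limsup_t|x_i(t)-x_j(t)|\leq\varepsilon$ for all $i,j$.

\begin{theorem}\label{thm:relatives}
In a quorum model with real inputs, stabilizing consensus is solvable if and only if $\nu=1$.
Eventual $\varepsilon$-agreement is solvable for every $\varepsilon>0$, whatever the value of $\nu$.
\end{theorem}

The three problems are therefore distinct.
If the only guarantee is a kernel of size at least $k$, then eventual $\varepsilon$-agreement requires $k\geq1$, asymptotic consensus requires $k>N/3$, and stabilizing consensus requires $k>N/2$.

\subsection{Related work}

Most results on asymptotic consensus are sufficient conditions for the agreement algorithm.
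They include bounded intercommunication intervals~\cite{Tsi84}, bidirectional links~\cite{Mor05,BHOT05}, cut-balance~\cite{HT13}, and the criteria of~\cite{CB13}.
The conditions C, D, $\Diamond$C and $\Diamond$D of~\cite{CB13} each imply the hypotheses of Theorem~\ref{thm:diamond} for a suitable $\cK$, and so does D* when its distinguished agent is known.
Our algorithms are much more costly than the agreement algorithm, and their purpose is to settle solvability.

For arbitrary algorithms, the closest result is the characterization by Charron-Bost, F\"ugger and Nowak~\cite{CBFN15} recalled above.
It concerns \emph{oblivious} models, in which any sequence of graphs from a given set may occur.
Optimal contraction rates~\cite{FNS21} and convergence to a common subspace~\cite{FN26} have been studied in the same setting.
An oblivious model cannot guarantee that a link eventually occurs, so a single graph with two sinks makes consensus impossible.
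We are not aware of an earlier exact criterion for asymptotic consensus by arbitrary algorithms under conditions such as Q2 or L.

More is known for the exact forms of consensus, which have general topological characterizations~\cite{NSW24,SFR24}.
Charron-Bost and Moran~\cite{CBM21} solved stabilizing consensus when the network is oriented over periods of bounded length.
Felber and Rincon Galeana~\cite{FR24} showed that two agents cannot solve it when arbitrarily long silences are allowed.
The first half of Theorem~\ref{thm:relatives} adapts these two results to quorums and is included for comparison.

Several ingredients of our proofs have precedents.
The impossibility proof circulates two values as in the example of~\cite{BHOT05}.
To make this work against an arbitrary algorithm, it uses limits of hypothetical continuations, like the valencies of~\cite{FNS21}, and an argument in the style of the locking sequences of learning theory~\cite{BB75}.
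Taking the midpoint of the values collected over a period of time comes from the amortized midpoint algorithm~\cite{CBFN16}.
Writing to a quorum and reading from it is a classical technique~\cite{ABD95}, and families with a bounded number of pairwise disjoint quorums appear in the study of set agreement~\cite{BR11}.
The new ingredient in our algorithms is the rule that decides when old values may be forgotten.

\section{Proposals and windows}\label{sec:core}

An agent that never forgets a value may fail to follow the kernel, because the kernel may never learn that value.
An agent that forgets too readily lets two values circulate forever.
This section describes a scheme in which forgetting is a parameter, and proves the facts common to our two algorithms.
We fix a run whose limit graph has a nonempty kernel $R$.

\subsection{The scheme}

Agents record and forward everything.
We write $(i,t)$ for the state of $i$ at time $t$.
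The state $(i,t+1)$ records whom $i$ heard at time $t$.
It \emph{contains} itself, the states received at time $t$, and every state that these contain.
In particular, whatever contains $(j,s)$ contains all earlier states of~$j$.
Let $V(K,s)$ be the set of states contained in at least one of the states $(i,s)$ with $i\in K$.
A state, or a set of states, \emph{contains the pair} $(K,s)$ if it contains $(j,s)$ for every $j\in K$.

Let $T_0$ be a time from which only edges of $G^\infty$ occur.

\begin{lemma}\label{lem:flow}
If $G^\infty$ has a path from $i$ to $j$, then every state of $j$ is contained in some state of $i$.
Otherwise, no state of $i$ contains a state $(j,s)$ with $s\geq T_0$.
\end{lemma}

\begin{proof}
The first claim follows from B2 by induction on the length of the path.
For the second, the state $(j,s)$ can be passed on only along edges of graphs $G(u)$ with $u\geq s$.
\end{proof}

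A \emph{rule} assigns to every quorum $K$ a finite or infinite sequence of times $0=s_0<s_1<\cdots$.
The pairs $p=(K,s_n)$ with $n\geq1$ are the \emph{proposals} of $K$, and $s(p)=s_n$ is the \emph{time} of $p$.
The rule also assigns to $p$ a \emph{cutoff} $c(p)\in\IN$.
The \emph{window} of $p=(K,s)$ is the set of proposals $q$, of any quorum, that are contained in $V(K,s)$ and satisfy $c(p)\leq s(q)<s$.
Our rules will have the following properties.
\begin{description}
\item[P1:] $V(K,s)$ determines whether $(K,s)$ is a proposal and, if so, its cutoff.
\item[P2:] For every $i\in K$ and $n\geq1$, the state $(i,s_n)$ contains $(K,s_{n-1})$.
\item[P3:] The cutoffs of the successive proposals of a quorum are nondecreasing, and a proposal with a positive cutoff has a nonempty window.
\end{description}

The \emph{value} $\val(p)$ is defined by induction on time as the midpoint of the smallest and the largest value in the window of $p$.
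If the window is empty, it is the input of the least member of the quorum.
Each agent outputs the value of the latest proposal contained in its state, with ties broken in a fixed way, or its own input if there is none.
By P1, an agent can compute its output.
All values lie in the convex hull of the inputs.

\subsection{Tools for convergence}

A quorum is \emph{active} if it has infinitely many proposals.
We assume that $R$ is an active quorum, as it will be for both rules.
List all proposals by increasing time, and let $m$ and $M$ be the lower and the upper limit of their values.

\begin{lemma}\label{lem:active}
Every active quorum lies in one strongly connected component of $G^\infty$, and hence is included in $R$ or disjoint from $R$.
If $m=M$, then the scheme achieves asymptotic consensus.
\end{lemma}

\begin{proof}
The first claim follows from P2 and Lemma~\ref{lem:flow}.
By the same lemma, every agent learns every proposal of $R$.
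So the time of the proposal whose value it outputs tends to infinity.
\end{proof}

Let $V_R$ be the union of the sets $V(R,s)$.
By Lemma~\ref{lem:flow}, for every nonempty $K\subseteq R$, the sets $V(K,s)$ increase to $V_R$.

\begin{lemma}\label{lem:stuck}
If $K\subseteq R$ is active and its cutoffs are eventually equal to $c$, then the values of its proposals converge to a limit that depends on $c$ but not on $K$.
\end{lemma}

\begin{proof}
From some point on, the windows increase to the set of all proposals contained in $V_R$ whose time is at least $c$.
This set is nonempty, and the values converge to the midpoint of its infimum and its supremum.
\end{proof}

\begin{lemma}\label{lem:extreme}
Let $z\in\{m,M\}$, and let $(p_k)$ be a sequence of proposals with $c(p_k)\to\infty$ and $\val(p_k)\to z$.
Then the values in the window of $p_k$ tend to $z$ uniformly.
\end{lemma}

\begin{proof}
Say $z=M$, and let $a_k\leq b_k$ be the extreme values in the window.
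Since $c(p_k)\to\infty$, we have $\limsup b_k\leq M$.
Since $a_k+b_k\to2M$, both $a_k$ and $b_k$ tend to $M$.
\end{proof}

\begin{lemma}\label{lem:cross}
Suppose that the cutoffs of every active quorum tend to infinity, and let $z\in\{m,M\}$.
Then there are proposals $p_t$, defined for all large $t$, such that
$$c(p_t)\leq t<s(p_t),\qquad c(p_t)\to\infty,\qquad \val(p_t)\to z .$$
\end{lemma}

\begin{proof}
Say $z=M$.
Among the proposals of time greater than $t$ and value at least $M-1/t$, let $p_t$ be one of least time.
Then $\val(p_t)\to M$ and $c(p_t)\to\infty$.
For large $t$ the window of $p_t$ is nonempty, so it contains a proposal $q$ with $\val(q)\geq\val(p_t)$.
By minimality, $s(q)\leq t$, and therefore $c(p_t)\leq t$.
\end{proof}

\section{Solvability with delays and topological changes}\label{sec:proofs}

Section~\ref{sec:impossible} proves the negative parts of Theorems~\ref{thm:quorum} and~\ref{thm:limit}.
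Sections~\ref{sec:quorum} and~\ref{sec:limit} prove the positive parts, each by giving a rule for the scheme of Section~\ref{sec:core}.

\subsection{Cycles of handovers prevent consensus}\label{sec:impossible}

\begin{proposition}\label{pro:impossible}
Let $\cG$ and $\cH$ be monotone.
Suppose that the handover graph of $\cH$ has a directed cycle, and that for each handover on this cycle the set $S$ in~\eqref{eq:handover} can be chosen with $\cl{K,K',S,L}\in\cG$.
Then no algorithm achieves asymptotic consensus in all synchronous runs that satisfy Q1 and L.
\end{proposition}

\begin{proof}
Suppose that some algorithm does.
Choose a node $(K_0,L_0)$ of the cycle, give input $0$ to the members of $K_0$, and give input $1$ to all other agents.
By the output of a set of agents we mean the output of its least member.
A \emph{history} is a finite sequence of graphs in $\cG$.

Let $K$ be a quorum that occurs on the cycle.
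Then $\cl K$ belongs to both $\cG$ and $\cH$.
So for every history $h$, the outputs converge in the run where $h$ is followed by $\cl K$ forever.
Call their limit $\lambda_K(h)$.
Say that a graph \emph{preserves} $K$ if every member of $K$ hears exactly the members of $K$.
The members of $K$ cannot tell such a graph from $\cl K$, so appending it to $h$ does not change $\lambda_K(h)$.
For the empty history we have $\lambda_{K_0}=0$ and $\lambda_{L_0}=1$, because each of these quorums sees the same as in a run where all inputs are equal to its own.

\smallskip\noindent\emph{Claim.}
Consider a handover of the cycle, from $K$ to $K'$ beside $L$.
For every $\varepsilon>0$, every history $h$ has an extension $h'$ by graphs that preserve $K$ and $L$ such that $|\lambda_{K'}(h')-\lambda_K(h)|\leq\varepsilon$.

\smallskip
Suppose not, and extend $h$ by repeating two operations forever.
First append $\cl{K,S,L}$ once.
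Then append copies of $\cl{K,K',S,L}$ until the output of $K'$ differs from $\lambda_K(h)$ by more than $\varepsilon$.
Both graphs preserve $K$ and $L$.
The second one also preserves $K'$, so the second operation terminates by our assumption.

Now replace the appended graphs by $\cl{K,S}$ and $\cl{K,K',S}$ respectively.
The set $S$ is closed in all these graphs, and its members hear the same agents as before.
Their outputs are therefore unchanged.
The new run satisfies Q1 by monotonicity, and its limit graph is $\cl{K,S}\in\cH$.
In this run the output of $K$ tends to $\lambda_K(h)$ and the output of $K'$ does not.
This contradiction proves the claim.

\smallskip
Starting from $(K_0,L_0)$, we go round the cycle forever and apply the claim to each handover, with errors whose sum is at most $1/4$.
On reaching a node $(K,L)$, we thus have $|\lambda_K-\lambda_L|\geq3/4$.
Before the next handover we append $\cl{K,L}$ at least once, and until the outputs of $K$ and $L$ differ by more than $1/2$.
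The resulting run satisfies Q1 and does not reach consensus.

It remains to check L.
An agent outside $K\cup L$ hears everybody in $\cl{K,L}$.
Right after a handover from $K$ to $K'$ beside $L$, all the members of $K$ are in this position.
If both coordinates change along the cycle, then every agent hears everybody infinitely often, and $G^\infty$ is the complete graph.
If one coordinate is constantly equal to $L$, then $G^\infty=\cl L$.
In both cases $G^\infty\in\cH$, a contradiction.
\end{proof}

For Theorem~\ref{thm:limit}, take for $\cG$ the set of all graphs.
The remaining case, in which some graph of $\cH$ is not oriented, is immediate: repeat this graph forever and give the inputs $0$ and $1$ to two of its sinks.

For Theorem~\ref{thm:quorum}, let $\cH$ be the set of graphs whose kernel is in $\cK$.
It is monotone, and its quorums are the members of $\cK$.
Suppose that three disjoint quorums $K,K',L$ are closed in a graph of $\cG$, and let $S=K\cup K'$.
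Then $\cl{K,K',S,L}\in\cG$, and the kernels of $\cl{K,S}$ and $\cl{K',S}$ are $K$ and $K'$.
So the proposition applies to the cycle $(K,L)\to(K',L)\to(K,L)$.

\subsection{Convergence in the quorum model}\label{sec:quorum}

We prove Theorem~\ref{thm:diamond}.
It contains the positive part of Theorem~\ref{thm:quorum}, since Q1 and $\nu\leq2$ imply $\Diamond$Q with $\Phi=1$.
The idea is to forget old values only after witnessing long splits of the network into two quorums.

For a quorum $K$, let $s_n$ be the least time $s>s_{n-1}$, if there is one, such that
\begin{enumerate}[(i)]
\item every state $(i,s)$ with $i\in K$ contains $(K,s_{n-1})$, and
\item $K$ is closed in $G(s-n),\dots,G(s-1)$.
\end{enumerate}
For $\ell\geq1$, a \emph{split of length $\ell$ on the interval $[a,b]$} consists of two disjoint quorums $K$ and $K'$ with the following properties.
Both are closed in $G(b-\ell),\dots,G(b-1)$.
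Moreover, each of them has a proposal of time at least $a$ that is contained in the state of each of its members at time $b-\ell$.
We call these two proposals the \emph{marks} of the split.
A set of states \emph{witnesses} the split if it contains $(K\cup K',b)$.

The cutoff of a proposal $p=(L,s)$ is the largest $c\geq1$ such that $V(L,s)$ witnesses two splits of length $c$, on intervals $[a_1,b_1]$ and $[a_2,b_2]$ with $c\leq a_1$ and $b_1\leq a_2$.
We fix two such splits and call them the splits of $p$.
If there is no such $c$, the cutoff is $0$.
The splits of $p$ lie within $[c(p),s(p)]$, and their marks belong to the window of $p$.
Properties P1--P3 follow.

Consider a run that satisfies $\Diamond$Q and Q2.
The kernel $R$ is a quorum, it is strongly connected in $G^\infty$, and it is closed in $G(t)$ for $t\geq T_0$.
Hence it is active.

\begin{lemma}\label{lem:cutoffs}
The cutoffs of an active quorum disjoint from $R$ tend to infinity.
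The cutoffs of the active quorums included in $R$ all tend to the same limit $c^*\in\IN\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Let $K$ be active and disjoint from $R$.
By (ii), it is closed during arbitrarily late and arbitrarily long periods.
By (i), each proposal of $K$ or $R$ eventually becomes known to all the members of its quorum.
So $K$ and $R$ form splits of any length on arbitrarily late intervals.
By Lemma~\ref{lem:flow}, each of these splits is witnessed by $V(K,s)$ for large $s$.

For the second claim, the cutoff of $(K,s)$ is a nondecreasing function of $V(K,s)$ that does not otherwise depend on $K$.
The finite sets $V(K,s)$ increase to $V_R$ for every nonempty $K\subseteq R$.
\end{proof}

By Lemma~\ref{lem:active}, it suffices to show that $m=M$.

\paragraph{First case: $c^*$ is finite.}
By Lemma~\ref{lem:stuck}, the values of all active quorums included in $R$ tend to one limit $v$.
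Suppose that some $z\in\{m,M\}$ differs from $v$, and take proposals $p_k$ with $s(p_k)\to\infty$ and $\val(p_k)\to z$.
For large $k$, the quorum of $p_k$ is active and disjoint from $R$, so $c(p_k)\to\infty$.
Consider a split of $p_k$.
The times of its marks tend to infinity, and by Lemma~\ref{lem:extreme} their values tend to $z$.
For large $k$, both quorums of the split are thus active and not included in $R$.
By Lemma~\ref{lem:active}, they are disjoint from $R$.
Together with $R$, they form three disjoint quorums that are closed in $c(p_k)$ consecutive graphs, contrary to $\Diamond$Q.
Hence $m=M=v$.

\paragraph{Second case: $c^*$ is infinite.}
Suppose that $m\neq M$.
By Lemmas~\ref{lem:extreme} and~\ref{lem:cross}, we can choose proposals $p$ and $q$ with arbitrarily large cutoffs as follows.
First choose $p$ so that all the values in its window are close to $M$.
Let $[a_1,b_1]$ and $[a_2,b_2]$ be the intervals of its splits.
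Then choose $q$ with $c(q)\leq b_1<s(q)$ so that all the values in its window are close to $m$.
The two windows are disjoint.

If $c(q)\leq a_1$, then the first split of $p$ lies within $[c(q),s(q)]$.
If $s(q)\geq b_2$, then the second one does.
Otherwise $[c(q),s(q)]\subseteq[c(p),s(p)]$, and the splits of $q$ lie within $[c(p),s(p)]$.
Exchanging $p$ and $q$ if necessary, we may assume that a split of $p$ lies within $[c(q),s(q)]$.
Let $K,K'$ be its quorums, $[a,b]$ its interval and $\ell=c(p)$ its length.

Write $q=(L,s)$, and for $u\leq s$ let
$$C(u)=\{j\in[N]\mid (j,u)\in V(L,s)\}.$$
This set is nonincreasing in $u$.
It includes $L$, so it is a quorum.
If $C(b-\ell)$ met $K\cup K'$, then a mark of the split would belong to the window of $q$, and the two windows would intersect.
So $K$, $K'$ and $C(u)$ are pairwise disjoint quorums for every $u\in[b-\ell,b]$.
If $\cK$ has no three pairwise disjoint members, this is already a contradiction, and B3 has not been used.

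Otherwise, note that $C(u)$ takes at most $N$ values.
It is therefore equal to a fixed set $C$ at consecutive times $u_1,\dots,u_2$ of $[b-\ell,b]$, with $u_2-u_1+1\geq\ell/N$.
Let $u_1+\Delta-1\leq u<u_2$, and suppose that $i\in C$ hears $j$ at time $u$.
The state $(i,u+1)$ belongs to $V(L,s)$, and by B3 it contains $(j,u_1)$.
Hence $j\in C$.
So $K$, $K'$ and $C$ are closed in at least $\ell/N-\Delta$ consecutive graphs.
Since $\ell$ is arbitrarily large, this contradicts $\Diamond$Q, and Theorem~\ref{thm:diamond} is proved.

\subsection{Convergence in the limit graph model}\label{sec:limit}

We now assume that all graphs in $\cH$ are oriented and that the handover graph is acyclic.
A pair $(K,S)$, where $K$ is a quorum, \emph{feeds} a quorum $K'$ in each of the following cases:
\begin{enumerate}[(a)]
\item $K\cap K'=\emptyset$, $K\cup K'\subseteq S$ and $\cl{K,S}\in\cH$;
\item $K'\subsetneq K=S$;
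\item $K'=K=S$, and $K$ meets every quorum.
\end{enumerate}
In all cases $K\cup K'\subseteq S$.
If moreover $L$ is a quorum disjoint from $S$, we call the passage from $(K,L)$ to $(K',L)$, or from $(L,K)$ to $(L,K')$, a \emph{step beside $L$}.

\begin{lemma}\label{lem:steps}
Every sequence of consecutive steps has fewer than $4^N$ steps.
\end{lemma}

\begin{proof}
Otherwise some pair is repeated, and we obtain an infinite periodic sequence of steps.
Case (c) gives no step, so each step is either a handover or a proper shrinking of one coordinate.
By periodicity, handovers occur, and a coordinate that undergoes no handover is constant.
In any other coordinate, replace each quorum by the quorum held just before the next handover of that coordinate, which is a subset of it.
The shrinking steps disappear.
A handover from $K$ to $K'$ beside $L$ becomes a passage from $K$ to a subquorum of $K'$ beside a subquorum of $L$, for which~\eqref{eq:handover} holds with the same $S$.
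We obtain a cycle of the handover graph, a contradiction.
\end{proof}

For a quorum $K$, let $s_n$ be the least time greater than $s_{n-1}$ for which P2 holds, if there is one.
The \emph{date} of the proposal $p=(K,s_n)$ is $d(p)=s_{n-1}$.

A \emph{pulse into $K'$} consists of a pair $(K,S)$ that feeds $K'$, two consecutive proposals $(K,\sigma)$ and $(K,\sigma')$, and, for each $a\in S$, a state of $a$ that contains $(K,\sigma)$.
We call these states the \emph{receipts} of the pulse.
Their times are at least $\sigma$.

The cutoff of a proposal $p$ of $K'$ is the largest $\sigma$ among the pulses into $K'$ whose proposals and receipts are all contained in $V(K',d(p))$.
It is $0$ if there is no such pulse.
When $c(p)>0$, we fix a pulse that attains the maximum and call its second proposal $p'=(K,\sigma')$ the \emph{parent} of $p$.
Then
\begin{equation}\label{eq:parent}
d(p')=c(p)<d(p).
\end{equation}
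The window of $p$ contains both proposals of the pulse, as well as the proposal $(K',d(p))$.
Properties P1--P3 follow.

Consider a run that satisfies L.
Its kernel $R$ is an active quorum.

\begin{lemma}\label{lem:live}
The cutoffs of every active quorum other than $R$ tend to infinity.
If $R$ meets every quorum, then so do the cutoffs of $R$.
\end{lemma}

\begin{proof}
Let $K'$ be such a quorum.
By Lemma~\ref{lem:active}, all its members have paths in $G^\infty$ to the same set $S$ of agents, and $R\subseteq S$.
If $K'\subseteq R$, then $S=R$, and $(R,S)$ feeds $K'$ by (b) or (c).
Otherwise $K'$ is disjoint from $R$.
Since $R$ and $S$ are closed in $G^\infty$, monotonicity gives $\cl{R,S}\in\cH$, and $(R,S)$ feeds $K'$ by (a).
By Lemma~\ref{lem:flow}, every proposal of $R$ reaches every member of $S$, and every state of a member of $S$ reaches $K'$.
\end{proof}

Again we show that $m=M$ in two cases.

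\paragraph{First case: some quorum $L_0$ is disjoint from $R$.}
Choose $T\geq T_0$ such that only active quorums have proposals of time at least $T$.
Consider a pulse from $(K,S)$, with $\sigma\geq T$, that defines the cutoff of a proposal of $K'$.
Applying Lemma~\ref{lem:flow} to its receipts gives
\begin{equation}\label{eq:sides}
K'\subseteq R\ \Longrightarrow\ S\subseteq R,
\qquad\qquad
K\cap R=\emptyset\ \Longrightarrow\ S\cap R=\emptyset .
\end{equation}
No pair $(K,S)$ with $S\subseteq R$ feeds $R$ in the present case.
So the cutoffs of $R$ are bounded, and by Lemma~\ref{lem:stuck} its values converge to some $v$.

Start from a late proposal and pass to its parent repeatedly, stopping at a proposal of $R$.
We claim that this takes at most $2\cdot4^N$ moves.
By Lemma~\ref{lem:live}, if the starting proposal is late enough, then the first $2\cdot4^N$ moves are possible unless we have stopped, and their pulses satisfy $\sigma\geq T$.
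Each quorum met is active, hence included in $R$ or disjoint from $R$.
By~\eqref{eq:sides}, once a quorum is included in $R$, so are the following ones, and each move between them reverses a step beside $L_0$.
Each move between quorums disjoint from $R$ reverses a step beside $R$.
At most one move is of neither kind, so the claim follows from Lemma~\ref{lem:steps}.

Let $z\in\{m,M\}$, and take proposals whose times tend to infinity and whose values tend to $z$.
After passing to a subsequence, they all reach a proposal of $R$ in the same number of moves.
A parent belongs to the window of its child.
Applying Lemmas~\ref{lem:live} and~\ref{lem:extreme} once for each move, we obtain arbitrarily late proposals of $R$ whose values tend to $z$.
Hence $m=M=v$.

\paragraph{Second case: $R$ meets every quorum.}
Now the cutoffs of all active quorums tend to infinity.
Suppose that $m\neq M$, and let $p_t$ and $q_t$ be given by Lemma~\ref{lem:cross} for $M$ and $m$ respectively.
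Let $n=4^N+1$.
For large $t$, the first $n$ ancestors of $p_t$ exist and have positive cutoffs.
By repeated use of Lemma~\ref{lem:extreme}, the values in the windows of $p_t$ and of these ancestors tend to $M$.
The same holds for $q_t$ and $m$.
Fix $t$ so large that the windows on the side of $p_t$ are disjoint from the windows on the side of $q_t$.

Starting from the pair $(p_t,q_t)$, perform the following operation $n$ times: replace a proposal whose cutoff is the larger of the two by its parent, breaking ties arbitrarily.
By~\eqref{eq:parent}, the cutoffs of the successively replaced proposals are nonincreasing, and they are all at most $t$.
We show that every replacement except the first reverses a step between the corresponding pairs of quorums.
This will contradict Lemma~\ref{lem:steps}.

Consider such a replacement, in which $p$ is replaced and the proposal $q$, of a quorum $L$, is kept.
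Then $c(q)\leq c(p)$, and
\begin{equation}\label{eq:overlap}
c(p)\leq d(q)\qquad\text{or}\qquad d(p)\leq s(q).
\end{equation}
Indeed, if $q$ is the parent of a proposal replaced earlier, then $d(q)$ is the cutoff of that proposal, and the first inequality holds.
Otherwise $q$ belongs to the initial pair and $p$ does not, so that $d(p)\leq t<s(q)$.
In both cases $c(p)<s(q)$.

Let $(K,S)$ be the feeding pair in the pulse of $p$.
Suppose that some agent $a$ belongs to $S\cap L$, and let $(a,w)$ be its receipt, where $w\leq d(p)$.
\begin{itemize}
\item If $w\leq s(q)$, then $V(L,s(q))$ contains the proposal $(K,c(p))$.
Since $c(q)\leq c(p)<s(q)$, this proposal belongs to the windows of both $p$ and $q$.
\item If $w>s(q)$, then~\eqref{eq:overlap} gives $c(p)\leq d(q)$.
The receipt contains $(a,s(q))$, which by P2 contains the proposal $(L,d(q))$.
This proposal belongs to the windows of both $p$ and $q$.
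\end{itemize}
Both cases are impossible, so $S\cap L=\emptyset$ and the replacement reverses a step beside $L$.
This completes the proof of Theorem~\ref{thm:limit}.

\section{Generalizations and remarks}

We prove Theorems~\ref{thm:robust} and~\ref{thm:relatives}, and then give examples that show the scope of our criteria.

\subsection{Vector inputs and randomized algorithms}

For inputs in $\IR^d$, let the value of a proposal be the center of the smallest Euclidean ball that contains the values in its window.
This choice is familiar from the gathering of robots~\cite{AOSY99}.
The center is a convex combination of at most $d+1$ of those values that lie on the boundary of the ball.
Let $\Omega$ be the compact set of limit points of the values, and let $m$ and $M$ be two points of $\Omega$ at maximal distance.
The values converge if and only if $m=M$.
Sections~\ref{sec:quorum} and~\ref{sec:limit} use nothing about values beyond this fact, the fact that $m,M\in\Omega$, and Lemmas~\ref{lem:stuck}--\ref{lem:cross}.
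We check these three lemmas.

In Lemma~\ref{lem:stuck}, the values in the windows increase to a bounded set $W$.
Any limit point of the centers is the center of a smallest ball containing $W$, and this ball is unique.
For the other two lemmas, say $z=M$, and observe that $M$ is the only point of $\Omega$ that maximizes the linear form $f(x)=(M-m)\cdot x$.
In Lemma~\ref{lem:extreme}, suppose that the radii tend to $\rho$ along a subsequence.
Then $M$ is a convex combination of points of $\Omega$ at distance $\rho$ from $M$, which forces $\rho=0$.
In Lemma~\ref{lem:cross}, compare values through $f$.
The proof gives $f(\val(p_t))\to f(M)$, and hence $\val(p_t)\to M$.

For a randomized algorithm, put the coin tosses of all runs on one probability space.
In the proof of Proposition~\ref{pro:impossible}, the outputs and the limits $\lambda_K(h)$ become random variables.
Replace the distance $|x-y|$ by $\mathbb{E}\min(1,|x-y|)$, which metrizes convergence in probability and equals $1$ between the constants $0$ and $1$.
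The proof uses no other property of the distance, and the graph sequences it builds do not depend on the outcomes of the tosses.
The argument for a graph that is not oriented is unchanged.
This proves Theorem~\ref{thm:robust}.

\subsection{Stabilizing consensus and eventual $\varepsilon$-agreement}

Suppose that $\nu=1$.
Use the proposals of Section~\ref{sec:quorum}, and let the value of $(K,s)$ be the smallest input recorded in $V(K,s)$.
An active quorum is closed at some time when $R$ is closed too, so it meets $R$.
By Lemma~\ref{lem:active}, it is included in $R$.
All late proposals therefore have the same value, namely the smallest input recorded in $V_R$, and the outputs stabilize on it.

Suppose now that two disjoint quorums $K$ and $L$ are closed in a graph of $\cG$, and that some algorithm solves stabilizing consensus in the synchronous runs.
Give input $0$ to $K$ and input $1$ to the other agents, and define $\lambda_K$ and $\lambda_L$ as in Section~\ref{sec:impossible}.
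Let $h$ be a history with $(\lambda_K,\lambda_L)=(a,b)$ and $a\neq b$, such as the empty history.
Appending $\cl L$, $\cl K$ or the complete graph to $h$ yields pairs of the form $(a',b)$, $(a,b')$ and $(a',b')$ respectively.
At least one of these pairs has distinct entries.
Append the corresponding graph, then append $\cl{K,L}$ until the outputs of $K$ and $L$ differ, and repeat.
The outputs never stabilize on a common value.
Yet the limit graph includes $\cl K$ or $\cl L$, so its kernel is a quorum, a contradiction.

For eventual $\varepsilon$-agreement, each agent starts with its input as output.
At each time it considers its current output and the outputs recorded in all the states of other agents that it has just learned.
If these numbers span more than $\varepsilon/2$, it moves to their midpoint, and otherwise it keeps its output.
Let $\overline x$ and $\underline x$ be the upper and the lower limit of all outputs.
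Each state is learned only once, so every move at a late time ends at most at $\overline x-\varepsilon/4+o(1)$.
An agent whose upper limit is $\overline x$ therefore moves only finitely often, and its output is eventually $\overline x$.
This agent learns all the outputs of any $j\in R$, so $x_j(t)\geq\overline x-\varepsilon/2$ for large $t$.
Symmetrically, $x_j(t)\leq\underline x+\varepsilon/2$ for large $t$.
Hence $\overline x-\underline x\leq\varepsilon$, and Theorem~\ref{thm:relatives} is proved.

\subsection{Examples}

\paragraph{The rotating triangle.}
The example of~\cite{BHOT05,CB13} uses three graphs on three agents, whose only edges other than self-loops are $(1,3)$, $(3,2)$ and $(2,1)$ respectively.
Each has two sinks.
By Corollary~\ref{cor:threshold}, one algorithm achieves asymptotic consensus for all sequences of these graphs in which at least two of them occur infinitely often.
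The agreement algorithm does not.

Now keep only the guarantee that at least two of the three edges occur infinitely often.
The handovers are from $\{3\}$ to $\{1\}$, from $\{2\}$ to $\{3\}$ and from $\{1\}$ to $\{2\}$, each beside the remaining agent.
They form the cycle
$$(3,2)\to(1,2)\to(1,3)\to(2,3)\to(2,1)\to(3,1)\to(3,2),$$
so the problem becomes unsolvable.
No cycle has a constant coordinate here, which shows that Theorem~\ref{thm:limit} must let both coordinates move.

\paragraph{Mute agents.}
Suppose that up to $f<N$ agents may cease to be heard, while every other agent is heard by everybody infinitely often.
All $N$ agents must converge.
The quorums are the sets of at least $N-f$ agents, and any three disjoint quorums give a cycle of handovers.
Asymptotic consensus is therefore solvable if and only if $f<2N/3$.

\paragraph{Few components.}
Let $N\geq3$, and let $\cH$ be the set of oriented graphs with at most $q$ strongly connected components, where $q\geq2$.
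Every nonempty set is a quorum.
In any handover, the graph $\cl{K,S}$ has exactly three strongly connected components.
So the problem is solvable for $q=2$ and unsolvable for $q\geq3$.
In a limit graph model, the family of quorums alone does not determine solvability.

\paragraph{There is no weakest condition.}
Let $N\geq3$.
By Theorem~\ref{thm:diamond}, one algorithm handles all synchronous runs with a strongly connected limit graph.
Another one handles all synchronous runs with an oriented limit graph whose graphs eventually have at most two sinks.
No algorithm handles both classes.
To see this, follow the proof of Proposition~\ref{pro:impossible} along the six-step cycle above, with $S=K\cup K'$.
The runs used to define the limits $\lambda_K$ and to prove the claim belong to the second class, and the final run belongs to the first.

\paragraph{The role of monotonicity.}
Suppose that all connected components of every $G(t)$ are strongly connected, and that $G^\infty$ is oriented.
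Then $G^\infty$ is strongly connected, and the agreement algorithm succeeds under bounded delays~\cite{CB13}, although a communication graph may have $N$ sinks.
A guarantee that forbids links can thus help, and monotonicity cannot be dropped from the negative part of Theorem~\ref{thm:quorum}.
We have not classified such guarantees, nor the models that combine Q1 with an arbitrary condition L.
We also do not know whether our criteria can be met by anonymous agents, or with messages made of a bounded number of values and counters.

\end{document}
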